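# The Boolean optimizer is Turing complete on noiseless least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean optimizer accumulates gradients, flips a weight when its accumulator passes a threshold, and then resets that accumulator. Leconte (2024) interprets it as error feedback and bounds the gradient norm up to an error floor. We ask whether this floor can be removed for a strongly convex quadratic with a Boolean minimizer. Above an explicit curvature threshold it can, and the minimizer is reached in finite time. The threshold is sharp. Arbitrarily close to it, convergence becomes undecidable in a fixed dimension, and there is no computable rate for getting below a floor of $(1-o(1))L^2d$. In higher dimension, convergence is undecidable at every learning rate, even with condition number arbitrarily close to one. If the reset keeps the overshoot, all these runs converge.

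## 1 Introduction

Binary weights make a network cheap to store and evaluate, but the usual training methods keep a real copy of each weight (Courbariaux et al., 2015). Boolean logic training flips the weights directly (Nguyen, 2023). Its convergence analysis, due to Leconte (2024) and also used by Nguyen et al. (2024), gives a bound of the form

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le \frac{A^*}{T\eta}+B^*\eta+C^*\eta^2+O(Ld\kappa).$$

Here $L$ is the smoothness constant, $\eta$ is the learning rate, and $\eta\kappa$ bounds the accumulators. The last term is attributed to the discreteness of the weights.

To see how far such a guarantee can be improved, we take a problem in which discreteness costs nothing:

$$\min_{w\in\{\pm1\}^d} f(w),\qquad f(w)=\tfrac12(w-w^*)^\top H(w-w^*),\qquad w^*\in\{\pm1\}^d,\quad H\succ0. \tag{1}$$

This is the square loss of one linear neuron with real inputs and a noiseless Boolean teacher. We study the recursion of Leconte (2024, Algorithm 3), with the quantizers specified there and exact gradients.

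> **Algorithm 1: Boolean optimizer.** Start from $w_0\in\{\pm1\}^d$ and $e_0=0$. At step $t$:
>
> 1. Set $m_t=e_t+\eta\nabla f(w_t)$.
> 2. Where $w_{t,i}m_{t,i}>1$, set $w_{t+1,i}=-w_{t,i}$ and $e_{t+1,i}=0$.
> 3. Elsewhere, set $w_{t+1,i}=w_{t,i}$ and $e_{t+1,i}=m_{t,i}$.

We compare it with the *subtractive reset*, which sets $e_{t+1,i}=m_{t,i}-w_{t,i}$ in line 2 and so keeps the overshoot.

Error floors for quantized training appear in Li et al. (2017), who also show that the averaged latent weights of BinaryConnect converge on quadratics. Xu et al. (2026) and Eamaz (2026) obtain sharp floors for other update rules. The tight example of Xu et al. places the continuous minimizer between grid points, which (1) excludes.

Spiking networks with freely chosen connections are computationally universal (Maass, 1996). With positive semidefinite connections and subtractive reset, they instead solve nonnegative least squares (Chou et al., 2019). Symmetric threshold networks (Orponen, 1996) and online gradient descent on a suitable stream (Chatziafratis et al., 2019) can perform space-bounded computations. We know of no earlier undecidability result for a quantized training rule on a single strongly convex quadratic.

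We show that discarding the overshoot is enough to make Algorithm 1 universal on (1), and we locate the curvature at which this begins.

## 2 Spiking Abstraction of Leconte (2024)

Changing the signs of coordinates commutes with Algorithm 1, so we take $w^*=\mathbf 1$. Put

$$s_t=(\mathbf 1-w_t)/2,\qquad a_{t,i}=w_{t,i}e_{t,i},\qquad J=2\eta H.$$

Then $\eta\nabla f(w_t)=-Js_t$. We call a coordinate a *unit*. It is *active* when $s_{t,i}=1$, meaning that its weight is wrong, and *idle* otherwise. Its *charge* is $a_{t,i}$ and its *rate* is $D_i=J_{ii}$. The *link* between distinct units is $W_{ij}=-J_{ij}$, and the *input* of unit $i$ is $I_{t,i}=\sum_{j\ne i}W_{ij}s_{t,j}$.

At step $t$, the charge of unit $i$ gains

$$\begin{cases}I_{t,i}&\text{if the unit is idle,}\\ D_i-I_{t,i}&\text{if the unit is active.}\end{cases}\tag{2}$$

If the result exceeds $1$, the unit *flips*: it begins step $t+1$ in the other state, with zero charge. A result equal to $1$ is a *tie*. The network *dies* when $s_t=0$. This state is absorbing and is exactly convergence to $w^*$.

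Conversely, every such network with symmetric $J\succ0$ and zero initial charges is a run of Algorithm 1 on (1). In the constructions below, all unspecified links are zero.

## 3 Least-squares analysis

### 3.1 Preliminaries

We write $L=\lambda_{\max}(H)$ and use the following assumptions.

**A.1. Boolean Minimizer:** $f$ has the form (1), with $w^*=\mathbf 1$.

**A.2. Curvature:** $H\succeq\mu I$, with $\mu>0$.

**A.3. Bounded Rows:** $\sum_j\max(H_{ij},0)\le G$ for every $i$.

The critical curvature is

$$\mu_c=\frac{2\eta G^2}{1+2\eta G}.$$

**Theorem 3.1.** *Assume A.1 to A.3 and $\mu>\mu_c$. From every $w_0$, Algorithm 1 reaches $w^*$ within*

$$T_*=\frac{(1+\eta G)\,d}{\eta(\mu-\mu_c)}$$

*steps, and $\sum_{t\ge0}\|\nabla f(w_t)\|^2\le4L^2T_*$. With the subtractive reset, the same holds for every $\eta>0$, with $\mu_c$ replaced by $0$.*

**Theorem 3.2.** *There is an absolute constant $d_0$ with the following property. Let $n\ge2$ and $K\ge1$ be integers, and let $\eta,\mu,G>0$ be rationals with*

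$$2\eta G>\frac1{n-1},\qquad 2\eta\mu<\frac1{n(n-1)}.\tag{3}$$

*From any Turing machine one can compute $w_0$ and a rational $H$ satisfying A.1 to A.3, in dimension $d=d_0+2K$, such that:*

- *if the machine halts, Algorithm 1 reaches $w^*$;*
- *otherwise, $\|\nabla f(w_t)\|^2\ge L^2(d-d_0)$ for every $t$.*

**Theorem 3.3.** *For every integer $n\ge2$ and all rationals $\eta>0$ and $\varepsilon\in(0,1)$, there is a dimension $d$ with the following property. From any Turing machine one can compute $w_0$ and a rational $H$ with*

$$\|2n\eta H-I\|_{\mathrm{op}}\le\varepsilon$$

*such that Algorithm 1 reaches $w^*$ if and only if the machine halts.*

**Corollary 3.4.** *Fix parameters as in Theorem 3.2, and consider rational instances satisfying A.1 to A.3.*

1. *Even among convergent runs, no computable function of $(H,w_0)$ bounds the first time at which $\|\nabla f(w_t)\|^2<L^2(d-d_0)$.*
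2. *It is undecidable whether the accumulators stay bounded.*
3. *If $m_t$ is clipped to $[-3,3]^d$ before line 2, deciding convergence is PSPACE-complete in some fixed dimension.*

*Remark 3.5 (Sharpness).* For every $n$, the corner of region (3) lies exactly on the curve $\mu=\mu_c$. For arbitrary $\eta$ and $G$, taking $n=\lfloor1/(2\eta G)\rfloor+2$ gives (3) whenever $\mu<\mu_c/(1+4\eta G)$. The floor in Theorem 3.2 has the largest possible order, because $\|\nabla f\|^2\le4L^2d$ on the whole cube. In Theorem 3.3, both $\eta L$ and the distance of the condition number from one are arbitrarily small. Hence $G$ cannot be replaced by any constant multiple of $L$ in Theorem 3.1.

*Remark 3.6 (The earlier assumptions).* Our results do not contradict the conditional theorem of Leconte (2024). That theorem assumes a strictly contractive compressor $Q_1$ and an unbiased quantizer $Q_0$. The quantizers defining Algorithm 1 have neither property: $Q_1(v,w)=0$ when $\|v\|_\infty<1$, and $Q_0=\operatorname{sign}$. That theorem also assumes bounded accumulators and proposes clipping to enforce this. Corollary 3.4 addresses both the assumption and the remedy.

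*Remark 3.7 (Scope).* The simulations use exact arithmetic. Like the recursion analysed by Leconte, they omit the forgetting factor $\beta_t$ of the practical algorithm. Nonconvergence itself needs no fine tuning. Take two units of rate $p$ joined by a link $p'$, with $1/n<p'<p<1/(n-1)$, and start with one active. They exchange states every $n$ steps, with bounded accumulators. All flips are simultaneous, so taking $\beta_t$ to be the fraction of unflipped weights changes nothing.

The first lemma measures what the reset discards.

**Lemma 3.8.** *Assume A.1 and A.3, and let $S_t=\sum_{u<t}s_u$. If unit $i$ is active at step $t$, then*

$$(JS_t)_i\le1+2\eta\mu_c\,S_{t,i}.$$

*With the subtractive reset, $(JS_t)_i\le1$.*

*Proof.* Put $P=2\eta G$, so that $(Js)_i\le P$ for every $s\in\{0,1\}^d$. Over a completed active interval of length $l$, the terms $(Js_u)_i$ sum to $1+o$, where $0<o\le P$ and $1+o\le lP$. Hence

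$$\frac ol\le\frac{Po}{1+o}\le\frac{P^2}{1+P}=2\eta\mu_c.$$

Since $i$ is now active, each such interval is followed by a completed idle interval. Every completed idle interval contributes less than $-1$. The current active interval contributes at most $1$. Summing proves the first claim.

With the subtractive reset, telescoping gives $e_t=-JS_t-s_t+s_0$. Charges never exceed $1$, so an active unit satisfies $(JS_t)_i+1-s_{0,i}\le1$. ∎

We next describe the machines to be simulated. An *overflow machine* has a finite state set $Q$ and a finite set $R$ of integer registers, initially zero. Its only input is a capacity $V\ge2$. In state $q$ it adds $u_r(q)\in\{-1,0,1\}$ to each register $r$. A register that reaches $V$ *overflows* and returns to zero. The next state is $\delta(q,\varphi)$, where $\varphi\in\{0,1\}^R$ records the overflows. The initial state $q_0$ has no incoming transition. The halting state $q_h\ne q_0$ adds nothing and leads to itself.

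**Lemma 3.9.** *For every counter program with increments, decrements and zero tests, there is an overflow machine that simulates it on input $V$. A counter of value $c$ is stored as $-c$. If all counters stay at most $V$, all registers stay at least $-V$.*

*Proof.* Increments, and decrements of positive counters, take one step. An extra register implements "repeat $V$ times": add one to it until it overflows. The input is loaded by subtracting one from the first register $V$ times.

To test a counter, add one to its register $V$ times. The register overflows exactly when $c=0$, at the last repetition, and is then correct again. If it does not overflow, restore it by subtracting one $V$ times. ∎

The simulation is driven by a clock that can be stopped. Fix $n\ge2$, and let *block* $j$ consist of steps $jn,\dots,jn+n-1$. A *clock* is a network with an initial state, possibly with nonzero charges, a unit $z$, and disjoint sets $E_0,E_1$ of other units, such that:

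- **(C1)** The run is periodic and has no ties. Every unit except $z$ flips in each period. At each step of block $j$, exactly one unit of $E_0\cup E_1$ is active, and it belongs to $E_{j\bmod2}$.
- **(C2)** The unit $z$ starts with zero charge and stays idle. For some $h_0>0$, it gains $h_0$ per step in even blocks and $-h_0$ per step in odd blocks.
- **(C3)** If $z$ is forced to flip at the last step of any even block, the network dies within $3n$ further steps, without ties.

**Lemma 3.10.** *Every clock has a tolerance $\rho\in(0,1)$ with the following property. Give arbitrary extra inputs of absolute value at most $\rho$ per step to all units except $z$, and also to $z$ after its forced flip. Then the activity in (C1) and (C3) is unchanged, and at death all charges are at most $1-\rho$.*

*Proof.* Let $\Pi$ be the period. Up to shifts by $\Pi$, conditions (C1) and (C3) involve finitely many comparisons with $1$. Choose $\Delta\in(0,1)$ below all their margins. Each compared value includes at most $\Pi+3n$ extra inputs, since a flip erases the earlier ones. By induction on time, $\rho=\Delta/(2\Pi+6n)$ works. ∎

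The main lemma attaches a computer to any clock through arbitrarily weak links. A bit is encoded by whether a unit stays active for $n$ or for $n+1$ steps.

**Lemma 3.11.** *For each overflow machine there is an integer $\nu$ with the following property. Fix a clock with rational matrix $J_0$, and fix $\varepsilon>0$. For every sufficiently large $V$, one can add $\nu$ units with zero initial charges so that:*

1. *The new matrix is rational and computable from $V$ in polynomial time. Its difference from $J_0\oplus\frac1nI_\nu$ has absolute row sums at most $\varepsilon$.*
2. *The clock keeps its periodic activity until $z$ flips.*
3. *The unit $z$ flips if and only if the machine halts. In that case the network dies within $(3+4\nu)n$ further steps.*

*Proof.* **Units and parameters.** Add one unit for each register, and three layers of *gates* $A_q$, $B_{q,\varphi}$, $C_{q,\varphi}$, indexed by $q\in Q$ and $\varphi\in\{0,1\}^R$. Give each gate $g$ a *twin* $g'$ in the same layer. This determines $\nu$. Layer $C$ starts active, and the other new units start idle.

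Let $d_1$ be the total number of units. Choose an integer $M>2n$ such that $\ell=2/(Mn)$ satisfies $6nd_1\ell<\min(\rho,\varepsilon)$. Put

$$\alpha_1=\frac1{10Mn},\qquad\alpha_2=\frac{\alpha_1}4,\qquad\gamma=\frac1{V-1/2},\qquad\alpha_3=\frac\gamma5,$$

and take $V$ large enough that $n|R|\gamma\le\alpha_2$. Register units have rate $(1+\alpha_1)/n$. Assign each gate and twin $x$ a number $\zeta_x$:

| $x$ | $A_{q_0}$ | $A_q$, $q\ne q_0$ | $B_{q,\varphi}$ | $C_{q,\varphi}$ | any twin |
|---|---|---|---|---|---|
| $\zeta_x$ | $-\alpha_2/2$ | $\alpha_2/2$ | $\alpha_3(\frac12+\sum_r\varphi_r)$ | $\alpha_1/2$ | $2\alpha_1$ |

Set

$$b_x=\frac{1-\zeta_x}{Mn-1},\qquad D_x=\frac{1+b_x/2}{n}.$$

Link $x$ with weight $b_x$ to every unit of $E_0$ if it is in layer $A$ or $C$, and to every unit of $E_1$ if it is in layer $B$. These choices give

$$|\zeta_x|\le2\alpha_1,\qquad4\alpha_1<b_x\le\ell,\qquad nb_x<D_x.\tag{4}$$

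**Wires.** A *wire* of weight $\omega$ between gates $g$ and $\tilde g$ consists of links $\omega$ on $(g,\tilde g)$ and $(g',\tilde g')$, and links $-\omega$ on $(g,\tilde g')$ and $(g',\tilde g)$. A wire between a gate $g$ and a single unit $y$ consists of $\omega$ on $(g,y)$ and $-\omega$ on $(g',y)$. Thus a gate transmits only $s_g-s_{g'}$ along its wires. Install the following, for all $q,\varphi,r$:

| Ends | Weight |
|---|---|
| $B_{q,\varphi}$ and $C_{q,\varphi}$ | $\alpha_1$ |
| $C_{q,\varphi}$ and $A_{\delta(q,\varphi)}$ | $\alpha_2$ |
| $C_{q,\varphi}$ and $A_{q_0}$ | $-\alpha_2$ |
| $A_q$ and $r$ | $\gamma u_r(q)$ |
| $A_{q_h}$ and $z$ | $\gamma$ |
| $A_q$ and $B_{q,\varphi}$ | $\alpha_3$ |
| $B_{q,\varphi}$ and $r$ | $\alpha_3(2\varphi_r-1)/(n-1)$ |
| $C_{q,\varphi}$ and $r$ | $-\alpha_3(2\varphi_r-1)/(n-1)$ |

Every new link has absolute value at most $\ell$, and every new rate is within $\ell$ of $1/n$. This proves claim 1. Claim 2 follows from Lemma 3.10.

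**Schedule.** During block 0, a unit of layer $C$ collects $n(D_x-b_x)<1$. By (4) it flips at step $n$. Gates and twins do so together, so no wire transmits anything.

For *round* $k\ge1$, put

$$t_A=(2Mk-1)n-1,\qquad t_B=t_A+n,\qquad t_C=t_A+2n.$$

Let $q$ and $\varphi$ be the state and overflow vector in the machine's $k$th step. We claim that, until $z$ flips, the remaining activity of the new units is exactly the following:

- Every gate and twin of layer $X$ is active at steps $t_X+1,\dots,t_X+n$.
- The gates $A_q$, $B_{q,\varphi}$ and $C_{q,\varphi}$ are also active at $t_A$, $t_B$ and $t_C$ respectively. We call this extra step a *pulse*.
- Register $r$ is active at steps $t_A+1,\dots,t_B$ if $\varphi_r=1$.

We prove this by induction on time, checking that the schedule so far produces exactly the scheduled flips. Under the schedule, wires carry only pulses and register activity.

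**Timing of a gate or twin.** Follow a unit $x$ of layer $X$ from the start of an idle interval to the end of the next active interval. The absolute values of its wire inputs sum to less than $2\alpha_1$. Up to and including $t_X$, the clock gives it input $b_x$ at exactly $Mn$ steps, the last two being $t_X-1$ and $t_X$. The clock gives it nothing during the next $n$ steps.

Before step $t_X-1$, its charge is at most $1-\zeta_x-b_x+2\alpha_1<1$. At step $t_X-1$ it reaches $1-\zeta_x+\sigma_x$, where $\sigma_x$ is the wire input collected so far in this idle interval. Therefore

$$x\text{ pulses if and only if }\sigma_x>\zeta_x.\tag{5}$$

Otherwise it flips at step $t_X$, because $b_x>4\alpha_1$. In particular, twins never pulse.

Without a pulse, its charge after $n$ active steps is within $2\alpha_1$ of $1+b_x/2$. With a pulse, the first active step gains $b_x$ less, so after $n$ active steps the charge is within $2\alpha_1$ of $1-b_x/2$. By (4), the unit stays active for exactly $n$ steps in the first case and $n+1$ in the second. In both cases it flips at step $t_X+n$, and the reset erases the difference.

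**Registers.** We maintain that, between rounds, a register of value $v$ has charge within $\alpha_3$ of $\gamma v$. The pulse of $A_q$ adds $\gamma u_r(q)$. Since $\gamma(V-1)=1-\gamma/2$ and $\gamma V=1+\gamma/2$, the unit flips at $t_A$ exactly when the register overflows.

If it does not overflow, the pulses at $t_B$ and $t_C$ cancel exactly. They cause no flip, since $2\alpha_3<\gamma/2$. If it overflows, it is active for exactly $n$ steps, since $\alpha_3<\alpha_1<1/n$. It is then reset, and the pulse at $t_C$ leaves it with charge $-\alpha_3/(n-1)$. The invariant holds in both cases.

**Logic.** The previous pulse of layer $C$ occurred while layer $B$ was active, so it does not enter (5) for layer $B$. An overflowing register contributes during $n-1$ steps. Hence, for $x=B_{q',\varphi'}$,

$$\sigma_x-\zeta_x=\alpha_3\left(\mathbf 1_{\{q'=q\}}-\|\varphi-\varphi'\|_1-\tfrac12\right).$$

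Only $B_{q,\varphi}$ pulses.

The gate $C_{q',\varphi'}$ then collects $\alpha_1\mathbf 1_{\{(q',\varphi')=(q,\varphi)\}}$, up to an error of at most $\alpha_2+2|R|\alpha_3<\alpha_1/2$. Only $C_{q,\varphi}$ pulses.

Layer $A$ is active throughout the register activity and the pulse of layer $B$. In its next idle interval, its only wire input is therefore the pulse of $C_{q,\varphi}$. Only $A_{\delta(q,\varphi)}$ pulses in the next round. In the first round layer $A$ has received no wire input, so only $A_{q_0}$ pulses. This proves the schedule.

**Halting.** The charge of $z$ is its periodic charge from (C2), plus $\gamma$ times the number of pulses of $A_{q_h}$. If the machine never halts, $z$ never flips. If it halts, $A_{q_h}$ pulses in every later round until $z$ flips. These pulses occur at the ends of even blocks, where the periodic charge is largest. So $z$ flips at such a step.

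By Lemma 3.10, within $3n$ steps there is a time $t_*$ at which all clock units are idle, with charges at most $1-\rho$. This holds whatever the new units do meanwhile.

An active new unit always gains at least $1/n-d_1\ell>1/(2n)$ per step, so its active intervals last at most $2n$ steps. Suppose there is a first moment after $t_*$ when a clock unit becomes active, or a new unit becomes active for the second time since $t_*$. Between $t_*$ and that moment, each new unit has been active for at most $4n$ steps. Every unit has therefore received total absolute input at most $4n\nu\ell<\rho$. This is too little for either event, a contradiction. Hence the network dies within $4n\nu$ steps of $t_*$. ∎

For Theorems 3.2 and 3.3 we fix one counter program. On input $V$, it computes the exponent $j$ of $2$ in $V$ and simulates Turing machine number $j$. Such a program exists because counter programs compute all partial recursive functions (Minsky, 1967). We let it also increment a spare counter after each instruction, and apply Lemma 3.9. Taking $V$ to be $2^j$ times a large odd number meets the size requirement of Lemma 3.11. The number $\nu$ is now an absolute constant.

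### 3.2 Proof of Theorem 3.1

Put $\theta=2\eta\mu_c$, or $\theta=0$ for the subtractive reset. Let $\Phi_t=S_t^\top(J-\theta I)S_t$. By Lemma 3.8 and A.3,

$$\Phi_{t+1}-\Phi_t=2s_t^\top(J-\theta I)S_t+s_t^\top(J-\theta I)s_t\le(2+2\eta G)\|s_t\|_1.$$

Summing over $t$, and using A.2 and the Cauchy–Schwarz inequality, gives

$$\frac{2\eta\mu-\theta}{d}\|S_T\|_1^2\le\Phi_T\le(2+2\eta G)\|S_T\|_1.$$

Thus $\sum_t\|s_t\|_1\le T_*$. Every step before death contributes at least one to this sum. Finally, $\|\nabla f(w_t)\|^2\le4L^2\|s_t\|_1$. ∎

### 3.3 Proof of Theorem 3.2 and Corollary 3.4

Let $h>0$ be a small rational. Take $K$ pairs of units $(c_0,c_1)$, each with rates $p$ and internal link $p'$, where

$$p=\frac1{n-1}-\frac h2,\qquad p'=\frac1n+h.$$

Add a unit $z$ of rate $2/(2n-1)$, linked by $h$ to every $c_0$ and by $-h$ to every $c_1$. Start with zero charges and only the units $c_0$ active. Let $E_0=\{c_0\}$ and $E_1=\{c_1\}$ come from the first pair.

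For small $h$ we have $1/n<p'<p<1/(n-1)$. Both units of each pair flip at the end of every block, which gives (C1). Condition (C2) holds with $h_0=Kh$.

Suppose that $z$ is forced to flip at the end of an even block. It gains $2/(2n-1)+O(Kh)$ per step, so it is active for exactly $n$ steps. Each $c_1$ now gains $p+h>1/(n-1)$ per step and becomes idle after $n-1$ steps. Each $c_0$ collects only $(n-1)p'+nh<1$ in this block. The network dies, which proves (C3).

Apply Lemma 3.11, and set $d_0=\nu+1$ and $H=J/(2\eta)$. As $h,\varepsilon\to0$, the matrix $J$ tends, uniformly in the admissible $V$, to a direct sum of the scalars $1/n$ and $2/(2n-1)$ and of $K$ copies of

$$\begin{pmatrix}1/(n-1)&-1/n\\-1/n&1/(n-1)\end{pmatrix}.$$

This limit has smallest eigenvalue $1/(n(n-1))$. Its largest row sum of positive entries is $1/(n-1)$. By (3), A.2 and A.3 hold for small $h$ and $\varepsilon$, chosen independently of the Turing machine.

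If the machine halts, the network dies. Otherwise exactly one unit of each pair is active at every step. Uniformly in time, the contribution of a pair to $\|\nabla f\|^2$ tends to

$$\frac1{\eta^2}\left(\frac1{(n-1)^2}+\frac1{n^2}\right)>\frac1{2\eta^2}\left(\frac1{n-1}+\frac1n\right)^2=\lim 2L^2.$$

For small $h$ and $\varepsilon$, the pairs therefore contribute at least $2KL^2=L^2(d-d_0)$. ∎

*Proof of Corollary 3.4.* A computable bound as in item 1 would decide halting, by running Algorithm 1 for that many steps.

For item 2, a convergent run has bounded accumulators. If the machine does not halt, the spare counter tends to infinity, so the charge of its register tends to $-\infty$.

For item 3, clipped accumulators are bounded and have a common denominator of polynomial bit length. There are at most exponentially many states, so convergence can be decided in polynomial space.

For hardness, take a PSPACE-complete language decidable in linear space. Encode a word $y$ by the integer $V$ with binary expansion $1y10\cdots0$, using sufficiently long linear padding. A fixed counter program recovers $y$ by repeated halving and simulates the decider, storing the two halves of its tape as integers. It halts on acceptance and loops on rejection. The padding keeps every counter at most $V$.

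Use this program, with no spare counter, in the construction above with $K=1$. Until $z$ flips, every charge exceeds $-2$. Afterwards the run lasts at most $(3+4\nu)n$ steps, and no gain is below $-(h+\varepsilon)$. For small $h$ and $\varepsilon$, no charge reaches $-3$. Clipping a charge from above at $3$ never changes a flip or a reset. So clipping has no effect, and the run converges exactly when $y$ is accepted. ∎

### 3.4 Proof of Theorem 3.3

The preceding clock has a nearly flat direction when $n$ is large. We now build a clock whose links have arbitrarily small operator norm. Large groups of units start and stop a set of hubs through orthogonal sign patterns, and the hubs slowly recharge those groups.

We may assume $\varepsilon<1/n$. Every clock unit has rate $D=(1+\varepsilon/2)/n$, so that $(n-1)D<1<nD$. Constants in $O(\cdot)$ may depend on $n$.

**Units and schedule.** Let $N$ be a large power of $4$, and put $k=N^{3/2}$. Let $v_0,\dots,v_{N-2}\in\{\pm1\}^N$ be the nonconstant columns of the Sylvester–Hadamard matrix. Take $N$ *hubs*, and let $U_j=\{i:v_j(i)=1\}$. Then $|U_j|=N/2$, and $|U_j\cap U_l|=N/4$ for $j\ne l$. Every hub belongs to some $U_j$.

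Take also a *ring* $c_0,\dots,c_{2N-3}$, and groups $\Lambda_j^+,\Lambda_j^-$ of $k$ *leaves* each, for $0\le j\le N-2$. Indices are cyclic. Let $E_0$ and $E_1$ be the even and odd ring units.

A period consists of $N-1$ *epochs*, each of two blocks. With $\tau=0,\dots,2n-1$ denoting time within epoch $j$, we prescribe:

| Units | Active steps |
|---|---|
| $c_{2j}$ and $\Lambda_j^+$ | $0\le\tau\le n-1$ |
| $U_j$ and $\Lambda_j^-$ | $1\le\tau\le n$ |
| $c_{2j+1}$ | $n\le\tau\le2n-1$ |

For now, the initial charges are those obtained by extending this schedule periodically into the past.

**Links.** Put $\lambda=N^{-2}$ and $h=\lambda/(2n)$. There are four kinds of links.

1. Link each leaf of $\Lambda_j^\pm$ to hub $i$ with weight $\pm2v_j(i)/k$.
2. Use weight $\lambda$ between consecutive ring units, between $c_{2j-1}$ and each leaf of $\Lambda_j^+$, and between $c_{2j}$ and each leaf of $\Lambda_j^-$.
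3. Link $z$ to the even ring units with weight $h$, and to the odd ones with weight $-h$.
4. Link each leaf $x$ of epoch $j$ to all hubs in $U_j$, and each ring unit $x$ of epoch $j$ to all hubs outside $U_j$, with a weight $\pi_x$ chosen next.

By orthogonality, links of the first kind give a leaf no input outside its own epoch. In its own epoch they give $\pm N/k=\pm N^{-1/2}$ per step of hub activity. The negative sign occurs only while the leaf is active. Hence, during the idle interval of a leaf or ring unit $x$, the first three kinds of links give nonnegative inputs, with total $F_x=O(N^{-1/2})$.

Let $Z_x$ count the pairs consisting of a step in this idle interval and an active hub joined to $x$ by a link of the fourth kind. Each of the other $N-2$ epochs contributes $nN/4$ pairs. Define

$$\pi_x=\frac{1+h-F_x}{Z_x}.$$

For large $N$, this is positive and $O(N^{-2})$.

The links of the first kind have operator norm $\sqrt{8N/k}=O(N^{-1/4})$, again by orthogonality. Those of the second and third kinds have absolute row sums $O(N^{-1/2})$. Those of the fourth kind have Frobenius norm $O(N^{-2}\sqrt{N\cdot Nk})=O(N^{-1/4})$. Therefore

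$$\|J_0-DI\|_{\mathrm{op}}=O(N^{-1/4}).\tag{6}$$

**The schedule is a run.** An idle leaf or ring unit receives nonnegative inputs totalling $1+h$. At its last idle step it receives at least $\lambda$ from a link of the second kind. Before that step, its charge is thus at most $1+h-\lambda<1$, and it flips on time. While it is active, its input is $O(N^{-1/2})$, so it stays active for exactly $n$ steps.

In epoch $j$, links of the first kind give hub $i$ the input

$$2v_j(i)\left(\mathbf 1_{\{\tau=0\}}-\mathbf 1_{\{\tau=n\}}\right).$$

Its other inputs are nonnegative. Those from the ring total $O(1/N)$ per period. Those from leaves are $O(N^{-1/2})$ per step, and occur only when $i\in U_j$ and $\tau\le n$. So each hub begins each epoch with a nonnegative charge that is $O(1/N)$.

If $i\notin U_j$, it receives $-2$ and then $+2$, and does not flip. If $i\in U_j$, it flips at $\tau=0$. Over the next $n-1$ steps it collects $(n-1)D-O(N^{-1/2})\in(0,1)$. At $\tau=n$ it gains more than $2$ and flips back. This proves (C1), and (C2) holds with $h_0=h$.

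**Stopping.** Force $z$ to flip at the end of block $2j$. It is active for exactly block $2j+1$. It adds $nh$ to each even ring unit and subtracts $nh$ from each idle odd ring unit. It does not change how long $c_{2j+1}$ stays active. No unit flips early, because $(n+1)h<\lambda$.

Epoch $j+1$ begins on schedule, but $c_{2j+3}$ reaches only $1+h-nh<1$ and stays idle. At $\tau=n$ the only active units are those of $U_{j+1}$ and $\Lambda_{j+1}^-$. None is linked to $c_{2j+3}$, and all become idle at that step. The network dies without ties, which proves (C3).

Now apply Lemma 3.11 with a sufficiently small perturbation. By (6), for large $N$ we obtain a network with $\|nJ-I\|_{\mathrm{op}}\le3\varepsilon/4$ that dies exactly when the Turing machine halts. Its size $d_1$ does not depend on the machine.

**Starting from zero charges.** We produce the required initial state in one extra step, numbered $-1$. In that state, active units have zero charge and idle units have charges in $[0,1)$. The unit $x=c_{2N-3}$ is idle with zero charge. Moreover, $x$ is active at least once in any

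$$T=2n(N-1)+(3+4\nu)n$$

consecutive steps before death.

For $i\ne x$, put $y_i=2-W_{ix}$ if $i$ should start active, and $y_i=a_{0,i}-W_{ix}$ otherwise. Then $|y_i|\le3$. Put $y_x=-3Td_1$.

Add two groups of $K_1$ and $K_2$ units, all of rate $1/n$. Link each unit of the first group to each old unit $i$ with weight $y_i/K_1$, and to each unit of the second group with weight $-2/K_2$. These links have operator norm at most

$$\|y\|/\sqrt{K_1}+2\sqrt{K_1/K_2}.$$

Choose $K_1>3Td_1$ and then $K_2$, independently of the machine, so that this is at most $\varepsilon/(4n)$.

Start at step $-1$ with all charges zero, and with only $x$ and the two new groups active. After this step, the old units are exactly in their required state, and the first group is idle.

The first group stays idle. Its input from the second group is nonpositive. Its input from the old units has nonpositive sum over any $T$ consecutive steps before death. Its charge therefore never exceeds $3Td_1/K_1<1$. The second group becomes idle within $n+1$ steps and receives no further input.

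The enlarged network starts from zero charges, satisfies $\|nJ-I\|_{\mathrm{op}}\le\varepsilon$, and dies exactly when the Turing machine halts. Taking $H=J/(2\eta)$ completes the proof. ∎

## 4 Conclusion

On noiseless least squares, the error floor of the Boolean optimizer can be removed when the curvature exceeds $2\eta G^2/(1+2\eta G)$. Arbitrarily close to this threshold, it is undecidable whether the squared gradient norm reaches zero or stays at least $L^2(d-d_0)$ forever. A small learning rate and a condition number close to one do not restore a guarantee uniformly in the dimension. The cause is the discarded overshoot, since the subtractive reset converges on every instance of (1). Whether universality survives the forgetting factor or minibatch noise remains open.

## 5 Acknowledgments

The quadratic potential in Section 3.2 adapts the perceptron argument of Novikoff (1962) and is close to the dual view of Chou et al. (2019). Directing information through a symmetric network with a clock and a hierarchy of weights follows an idea used by Orponen (1996). That resetting to zero loses information kept by a subtractive reset is known for spiking networks (Rueckauer et al., 2017; Moser and Lunglmayr, 2023).
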